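\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newcommand{\pr}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\srarq}{\mbox{SR-ARQ}}
\newcommand{\srfec}{\mbox{SR-FEC}}
\newcommand{\srrec}{\mbox{SR-REC}}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the Optimal Scaling of the Resequencing Buffer Near Full Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the receiver buffer needed for reliable in-order data transfer when a round trip lasts $W$ packet transmissions and $W$ is large. Packets are lost independently with a fixed, known probability $p$, feedback is reliable, and headers are not counted. Earlier scaling laws describe particular ARQ and FEC protocols. We optimize over the packet length and over all protocols, linear or not, whose control decisions do not depend on packet contents. If the throughput may fall short of capacity by a fraction $\epsilon\le W^{-1/2}$, the least mean buffer occupancy is $\Theta(W\ln W/\Lambda)$ and the least buffer size is $\Theta(W\ln(1/\epsilon)/\Lambda)$, where $\Lambda=\ln(2+W/\ln(1/\epsilon))$. Thus a mean occupancy of $O(W)$ is compatible with $\epsilon=\exp(-W^a)$ for every fixed $0<a<1$, whereas at $\epsilon=0$ coding improves on selective repeat ARQ by at most $O(W)$. For a buffer of $b(1-p)W$ packets, with $b$ fixed and not an integer, the least $\epsilon$ is $\Theta((\ln W/W)^{\lceil b\rceil/2})$. For linear codes that do not split packets it is $\Theta((\ln W/W)^{1-2^{-\lceil b\rceil}})$.
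\end{abstract}

\section{Introduction}

A reliable transport protocol must hand every packet to the receiving application exactly once and in sequence. Whatever arrives behind a missing packet therefore waits in a resequencing buffer until the loss is repaired. In a high-speed network, the number $W$ of packets sent in one round trip is very large, and each round trip spent on a repair adds on the order of $W$ packets to this buffer.

Ghaderi and Towsley~\cite{gt} compared two selective repeat protocols in this regime. Their main result gives a mean occupancy of $\Theta(W\log W)$ with ARQ (\srarq) and of $\Theta(W)$ with FEC over blocks of $\Theta(W)$ packets (\srfec), at asymptotically equal throughput. Three questions remain. Can another protocol do better? How much throughput must be given up to remove the logarithm? And what can be achieved with limited buffer space, a case that they leave open?

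We keep their assumptions of a saturated source, reliable feedback, a fixed round-trip time, and independent losses whose probability $p$ does not depend on the packet length. We allow any protocol whose control decisions do not depend on packet contents. The protocol may know $p$ and choose the packet length, and only payloads are counted. Let $q=1-p$, and call the relative shortfall of the throughput from the capacity $q$ the \emph{gap}. For a gap $\epsilon$, put
\begin{equation}
\label{e:L}
L=\ln(1/\epsilon),\qquad \Lambda=\ln(2+W/L),
\end{equation}
with $\Lambda=\ln2$ when $\epsilon=0$. For fixed $p\in(0,1)$ and $W\to\infty$, we prove the following.
\begin{itemize}
\item For $0\le\epsilon\le W^{-1/2}$, the least mean occupancy is $\Theta(W\ln W/\Lambda)$. For $\epsilon\le e^{-4pW/q}$ it is $qW\log_{1/p}W+O(W)$, which \srarq\ attains (Theorem~\ref{t:mean}).
\item For $0<\epsilon\le W^{-1/2}$, the least buffer size is $\Theta(WL/\Lambda)$. The leading constant is $2q$ when $\ln W\ll L\ll W$ (Theorem~\ref{t:size}).
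\item For a buffer of $bqW$ packets, with $b$ fixed and not an integer, the least gap is $\Theta((\ln W/W)^{\lceil b\rceil/2})$. We also find its order for linear protocols with any given number of symbols per packet (Theorem~\ref{t:linear}).
\end{itemize}

The first result strengthens the conclusion of~\cite{gt}, since it obtains linear occupancy with a gap as small as $\exp(-W^{0.99})$. It also shows that linear occupancy is impossible at exactly full throughput, so one statement in~\cite{gt} needs a correction (Section~\ref{s:design}).

The gain comes from splitting packets. If repair data worth $d$ packets is sent in whole packets, the amount that arrives fluctuates by about $\sqrt d$. If it is spread thinly over $W$ packets that also carry new data, the fluctuation is only about $d/\sqrt W$. Our lower bounds show that no code can make it much smaller.

Section~\ref{s:rdt} describes the protocols used for the upper bounds. Section~\ref{s:finite} gives the model and bounds for a finite window, and Section~\ref{s:asym} proves the three theorems. Section~\ref{s:ext} discusses their implications, Section~\ref{s:related} covers related work, and Section~\ref{s:conc} concludes.

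\section{Reliable Data Transfer Protocols}
\label{s:rdt}

One packet is sent per slot, and the sender learns the fate of slot $t$ just before slot $t+W$. To respect a buffer limit, a protocol may \emph{restart}. The receiver then empties its buffer and ignores the packets already on their way, and both ends begin afresh from the first undelivered packet.

\subsection{ARQ Based Selective Repeat Protocol}
In slot $t$, \srarq\ repeats the packet of slot $t-W$ if it was lost, and otherwise sends the next source packet. In the version with \emph{retry limit} $r$, the $r$th loss of a packet triggers a restart. If this loss occurs in slot $t$, the protocol resumes in slot $t+W$.

\subsection{Recoding Based Selective Repeat Protocol}
The second protocol, \srrec, treats the missing part of each codeword as new data and encodes it again. A packet consists of $s$ symbols of a finite field. Slots are grouped into \emph{frames} of $n$ packets, so a frame has $sn$ symbol positions, called \emph{cells}. The field has at least $sn$ elements. Put
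\[
g=\lceil W/n\rceil+1,\qquad\text{so that}\qquad gn\le W+2n .
\]
The sender knows the outcome of frame $f$ before frame $f+g$ begins. Frames whose indices agree modulo $g$ form a \emph{lane}.

A \emph{layout} partitions the cells of a frame into segments $1,\dots,J$. Segment $j$ has $c_j$ cells and carries a Reed--Solomon codeword of length $c_j$ and dimension $k_j$, where $1\le k_j\le c_j$. Any $k_j$ of its symbols determine the codeword. If $S_j$ of them arrive, the \emph{residue} of the segment consists of the first $(k_j-S_j)^+$ symbols that were lost. Algorithm~\ref{a:rec} specifies the protocol. After a restart at the end of frame $f$, the protocol resumes in frame $f+g$, and frames are numbered anew.

\begin{algorithm}
\caption{Operation of \srrec.}
\label{a:rec}
\textbf{Sender,} at the start of frame $f$:
\begin{enumerate}
\item List the residues of frame $f-g$, if $f>g$, in the order of their segments.
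\item Append the next source symbols until the list has length $k_1+\dots+k_J$.
\item Encode the first $k_1$ entries in segment $1$, the next $k_2$ in segment $2$, and so on.
\end{enumerate}
\textbf{Receiver,} on arrival of a packet:
\begin{enumerate}
\item Acknowledge the packet. Keep the first $k_j$ symbols that arrive in segment $j$ and discard any others.
\item While $k_j$ code symbols are available for segment $j$ of some frame, replace them by the $k_j$ list entries they encode. Each entry is a source symbol or a code symbol of the preceding frame of the lane.
\item Deliver all complete in-order source packets.
\end{enumerate}
\end{algorithm}

\section{Finite-Window Performance Analysis}
\label{s:finite}

\subsection{Assumptions}
The source packets $X_1,X_2,\dots$ are independent and uniform on a finite alphabet $\mathcal A$ chosen by the designer, and all are available to the sender. Let $Z_t=1$ if the packet of slot $t$ arrives and $Z_t=0$ otherwise. The $Z_t$ are independent of each other and of the source, and have mean $q$. The two ends may share an independent random seed. The \emph{history} $\mathcal F_t$ consists of this seed and $Z_1,\dots,Z_t$. We shift the receiver's clock by the propagation delay, so that it knows $\mathcal F_t$ at time $t$.

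\begin{define}[Protocol]
\label{d:protocol}
In slot $t$ the sender transmits $Y_t\in\mathcal A$. This is a function of finitely many source packets, and the function is selected by $\mathcal F_{t-W}$. The receiver starts with an empty buffer. From $\mathcal F_t$, its previous buffer content, and $Y_t$ if $Z_t=1$, it computes a new content $M_t$ and possibly delivers some packets. By the end of slot $t$ it has delivered $X_1,\dots,X_{N_t}$ without error. Given $\mathcal F_t$, the content $M_t$ takes at most $|\mathcal A|^{Q_t}$ values. Both $N_t$ and the occupancy $Q_t$ are determined by $\mathcal F_t$.

The protocol is \emph{$s$-linear} if $\mathcal A=\mathbb F^s$ for some finite field $\mathbb F$ and, given the history, all these maps are $\mathbb F$-linear.
\end{define}

The case $s=1$ is linear coding on whole packets. We write $s=\infty$, with $1/s=0$, for the class of all protocols, including nonlinear ones.

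\subsection{Performance Metrics}
The \emph{gap} and the \emph{mean occupancy} of a protocol are, respectively,
\[
1-\liminf_{T\to\infty}\frac{\E{N_T}}{qT}
\qquad\text{and}\qquad
\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E{Q_t}.
\]
As in~\cite{gt}, dividing $\bar Q$ by the throughput expresses it as a resequencing delay. A protocol has \emph{buffer size} $K$ if $Q_t\le K$ always. Let $Q^*(W,\epsilon)$ and $K^*(W,\epsilon)$ be the infima of the mean occupancy and of the buffer size over all protocols with gap at most $\epsilon$. Let $\epsilon_s^*(W,K)$ be the infimum of the gap over $s$-linear protocols with buffer size $K$.

In the protocols of Section~\ref{s:rdt}, the amount of data received equals the amount delivered, stored or discarded. When $\E{Q_t}$ is bounded, their gap is therefore at most $1/q$ times the long-run expected number of packets discarded per slot.

Implied constants may depend on $p$ and on parameters declared fixed, but not on $W$, $\epsilon$ or $s$. We use Hoeffding's inequality~\cite{hoeffding}: a sum of independent variables with values in $[0,a_i]$ exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/\sum_i a_i^2)$, and the same holds for the lower tail.

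\subsection{\srarq\ Analysis}
The first part of the next lemma is standard (compare~\cite{ros,turck,gt}). We include a proof because we need the constant.

\begin{lemma}
\label{l:arq}
\srarq\ has gap $0$ and $\bar Q\le qW\log_{1/p}W+O(W)$. With retry limit $r$, it has buffer size $rW$ and gap at most $(r+1)Wp^r/q$.
\end{lemma}
\begin{proof}
Fix $t$. For each slot $u\in(t-W,t]$, count the consecutive losses in slots $u,u-W,\dots$, and let $G$ be the largest count. Then $\pr{G\ge j}\le Wp^j$. A packet that has been sent and is missing at time $t$ was first sent after slot $t-GW$. Every buffered packet was first sent after some missing packet. Hence $Q_t$ is at most the number of arrivals in $(t-GW,t]$. With $j=\lceil\log_{1/p}W\rceil$,
\[
\E{Q_t}\le qjW+W\E{(G-j)^+}\le qjW+Wp/q .
\]
Nothing is discarded, so the gap is $0$.

With the retry limit, every missing packet was first sent in the last $rW$ slots, so $Q_t\le rW$. A restart in slot $t$ requires losses in slots $t,t-W,\dots,t-(r-1)W$. This has probability at most $p^r$, and the restart discards at most $(r+1)W$ packets.
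\end{proof}

\subsection{\srrec\ Analysis}
Let $\kappa=(k_1+\dots+k_J)/s\le n$ be the length of a list in packets. To follow a frame $f$ along its lane, put $y_0=J$ and
\begin{equation}
\label{e:y}
y_{i+1}=\min\Big\{y\ge0:\ \sum_{j\le y}k_j\ge\sum_{j\le y_i}(k_j-S_j)^+\Big\},
\end{equation}
where the $S_j$ are those of frame $f+ig$. Let $\Gamma_f=\min\{i:y_i=0\}$.

\begin{lemma}
\label{l:rec}
Let slot $t$ lie in frame $f$, and let $r\ge1$. If $\Gamma_{f'}\le r$ for all frames $f'$ with $f-rg\le f'<f-(r-1)g$, then
\[
Q_t\le((r-1)g+1)\kappa+1 .
\]
\end{lemma}
\begin{proof}
For a frame $f'$, the first $y_{i+1}$ segments of frame $f'+(i+1)g$ encode the residues of the first $y_i$ segments of frame $f'+ig$. By backward induction, $f'$ is fully decoded by the end of frame $f'+(\Gamma_{f'}-1)g$. The earlier frames of its lane are then decoded too. Under the hypothesis, therefore, all frames before $f-(r-1)g$ are decoded when frame $f$ begins. Apart from one incomplete packet, every source symbol that is listed but undelivered comes from the last $(r-1)g+1$ frames.

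Decoding preserves the number of stored symbols, so $sQ_t$ is the number of symbols kept minus the number delivered. The first list of a lane consists entirely of source symbols. Each later list contains as many source symbols as were kept from the preceding frame of the lane. Hence the number of symbols kept never exceeds the number of source symbols listed, and the bound follows.
\end{proof}

For a limited buffer we use segments of rapidly increasing size, of which only the smallest has surplus redundancy.

\begin{lemma}
\label{l:layout}
Let $m\ge1$ be an integer and let $\ell\ge1$. Define
\[
\psi(u)=\max\big(u\sqrt{\ell/n},\sqrt{u\ell}\big),\qquad u_0=sn,\qquad u_{i+1}=\frac8q\,\psi(u_i).
\]
Suppose that $u_{i+1}\le pu_i/4$ for $0\le i<m$. Then \srrec, with a suitable layout and restarts, has buffer size at most
\[
((m-1)g+1)\,qn\,(1+u_1/u_0)+1
\]
and gap at most $u_m/(4u_0)+4m^2ge^{-\ell}/q$.
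\end{lemma}
\begin{proof}
Number the cells so that cell $i$ lies in packet $i$ modulo $n$. Take $J=m$, and let segments $1,\dots,j$ together occupy the first $\lfloor u_{m-j}\rfloor$ cells. All $u_i$ are at least $8$, so $u_{m-j}/2\le c_j\le u_{m-j}$. Put
\[
\delta_j=\psi(u_{m-j})=qu_{m-j+1}/8 .
\]
Then $1\le\delta_j\le pqc_j/16$. Choose $k_1=\lceil qc_1-\delta_1\rceil$, and $k_j=\lfloor qc_j+\delta_j\rfloor$ for $j\ge2$. These dimensions satisfy $qc_j/2\le k_j\le c_j$, and
\[
\kappa\le qn+\frac1s\sum_j\delta_j\le qn(1+u_1/u_0).
\]

Call a frame \emph{good} if $|S_j-qc_j|\le\delta_j$ for all $j$, and restart after a frame that is not good. A packet contains at most $\lceil c_j/n\rceil$ cells of segment $j$. The squares of these counts therefore sum to at most $c_j\lceil c_j/n\rceil\le2\psi(c_j)^2/\ell\le2\delta_j^2/\ell$. By Hoeffding's inequality, a frame fails to be good with probability at most $2me^{-\ell}$.

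In a good frame, segment $1$ has no residue. For $j\ge2$, the residue of segment $j$ has length at most
\[
2\delta_j=qu_{m-j+1}/4\le qc_{j-1}/2\le k_{j-1}.
\]
So each good frame lowers $y_i$ by at least one until it reaches $0$. All completed frames since the last restart are good, and Lemma~\ref{l:rec} with $r=m$ gives the buffer size.

A good frame discards symbols only from segment $1$, and at most $2\delta_1=qu_m/4$ of them. A frame that causes a restart leads to the discarding of the buffer and of at most $gn$ further packets. This is at most $(mg+1)n+1\le2mgn$ packets. On average $qn$ packets, or $qu_0$ symbols, arrive per frame, which gives the bound on the gap.
\end{proof}

\subsection{Analysis of Arbitrary Protocols}
\label{s:arbitrary}
Consider any protocol with gap at most $\epsilon$, where $\epsilon>0$. All entropies below are taken over the source, with the history held fixed, and to the base $|\mathcal A|$. They are thus random variables determined by the history.

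The receiver's knowledge is $I_t=(M_t,X_1,\dots,X_{N_t})$. Its entropy $R_t=H(I_t)$ satisfies
\[
N_t\le R_t\le N_t+Q_t,\qquad R_t\le R_{t-1}+Z_t .
\]
Define the \emph{waste} in the interval $(t,t']$ by
\[
w(t,t')=\sum_{t<u\le t'}Z_u-(R_{t'}-R_t).
\]
Waste is nonnegative and additive over intervals. Moreover,
\[
\E{w(0,T)}\le qT-\E{N_T}\le(q\epsilon+o(1))T\qquad(T\to\infty).
\]
Now move the time origin to an independent uniform point of $\{1,\dots,T\}$, and include that point in the history. Given any finite horizon, a sufficiently large $T$ ensures that
\begin{equation}
\label{e:origin}
\E{w(t,t')}\le\epsilon(t'-t),\qquad \E{Q_t}\le\bar Q+1
\end{equation}
for all $0\le t\le t'$ within the horizon. All lower bounds use this origin. Future losses remain independent of the history.

To \emph{set a target $D>0$ at time $t_0$} means to put $U=(X_1,\dots,X_k)$ with $k=\lceil R_{t_0}+D\rceil$, and to define the \emph{deficit} $d_t=H(U\mid I_t)$ for $t\ge t_0$. Then $d_{t_0}\ge k-R_{t_0}\ge D$. A positive deficit means that $N_t<k$. Hence $d_t>0$ implies
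\begin{equation}
\label{e:blocked}
N_t<R_{t_0}+D\qquad\text{and}\qquad Q_t>\sum_{t_0<u\le t}Z_u-w(t_0,t)-D .
\end{equation}

Write $[n]=\{1,\dots,n\}$. For a function $h$ on subsets of $[n]$ and $i\notin A$, put $\partial_ih(A)=h(A\cup\{i\})-h(A)$. Call $h$ \emph{$s$-admissible} if $h(\emptyset)=0$, every $\partial_ih(A)$ lies in $\{0\}\cup[1/s,1]$, and $\partial_ih(A)$ is nondecreasing in $A$. The last property is supermodularity.

\begin{lemma}
\label{l:round}
Consider an $s$-linear protocol, $1\le s\le\infty$. Fix $t\ge t_0$, the history $\mathcal F_t$, and $n\le W$. There is an $s$-admissible function $h$ such that, for $A=\{i\in[n]:Z_{t+i}=1\}$,
\[
d_{t+n}\ge d_t-h(A),\qquad w(t,t+n)\ge h(A)-d_t .
\]
\end{lemma}
\begin{proof}
Since $n\le W$, the history $\mathcal F_t$ fixes $Y_{t+1},\dots,Y_{t+n}$ as functions of the source. Write $Y_A=(Y_{t+i})_{i\in A}$ and define
\[
h(A)=|A|-H(Y_A\mid I_t,U).
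\]
Then $\partial_ih(A)=1-H(Y_{t+i}\mid I_t,U,Y_A)$ lies in $[0,1]$ and is nondecreasing in $A$. For finite $s$, each entropy is a difference of ranks divided by $s$. So $h$ is $s$-admissible.

Expanding $H(U,Y_A\mid I_t)$ in two ways gives
\[
d_t+|A|-h(A)=H(Y_A\mid I_t)+H(U\mid I_t,Y_A).
\]
Note that $I_{t+n}$ is a function of $(I_t,Y_A)$. The right side is therefore at most $|A|+d_{t+n}$, and at least $R_{t+n}-R_t=|A|-w(t,t+n)$.
\end{proof}

Thus any shortfall of $h(A)$ from $d_t$ remains as deficit, and any excess is wasted.

\section{Asymptotic Performance Analysis}
\label{s:asym}

We first show that $h(A)$ cannot stay close to a prescribed value. We then treat the mean occupancy and the buffer size in turn. Throughout, $W$ is sufficiently large.

\subsection{Fluctuations of Supermodular Functions}
Let $P$ be the law of a subset of $[n]$ that contains each element independently with probability $q$. Put $\tau=\min(p,q)$ and $\alpha=\tau^2/8$. We use the chain rule for relative entropy and two standard inequalities~\cite{cover}. First, the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(q)$ is at most $(x-q)^2/(pq)$ nats. Second, by data processing, any law $P'$ and event $E$ satisfy
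\begin{equation}
\label{e:dp}
P'(E)\ln\frac1{P(E)}\le \mathrm{KL}(P'\|P)+\ln2 .
\end{equation}

\begin{lemma}
\label{l:anti}
There is a constant $C_0$, depending only on $p$, with the following property. Let $h$ be $s$-admissible on $[n]$, let $0<\Delta\le\alpha d$, and put
\[
\pi(d,\Delta)=\exp\Big(-C_0\Big(1+\frac{\Delta^2\min(n,sd)}{d^2}\Big)\Big).
\]
Then both of the following hold:
\begin{enumerate}
\item[(a)] $P(h\le d-\Delta)\ge\alpha$ or $P(h\ge d+\Delta)\ge\pi(d,\Delta)$;
\item[(b)] $P(h\ge d+\Delta)\ge\alpha$ or $P(h\le d-\Delta)\ge\pi(d,\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma=8\Delta/(\tau d)\le\tau$. We build random sets $A\subseteq A'$ one element at a time. At step $i$, put $a_i=\partial_ih(A\cap[i-1])$. The \emph{stopping step}, if there is one, is the first $i$ with $a_i\ge\gamma d$ or $a_1+\dots+a_i\ge d/2$. Up to and including that step, put
\[
\tau_i=\begin{cases}0,&a_i=0,\\ \gamma,&0<a_i<\gamma d,\\ \tau,&a_i\ge\gamma d.\end{cases}
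\]
After it, put $\tau_i=0$. Let $V_1,\dots,V_n$ be independent and uniform on $[0,1]$. For (a), put $i$ in $A$ if $V_i\le q$, and in $A'$ if $V_i\le q+\tau_i$. For (b), put $i$ in $A$ if $V_i\le q-\tau_i$, and in $A'$ if $V_i\le q$. In both cases, $i\in A'\setminus A$ has conditional probability $\tau_i$ given the earlier steps. By supermodularity,
\[
h(A')\ge\sum_{i\in A'}a_i=h(A)+G,\qquad\text{where } G=\sum_{i\in A'\setminus A}a_i .
\]

Put $B=\frac12\sum_i\tau_i\min(1,a_i/(\gamma d))$. Since $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$, successive conditioning gives $\E{\exp(B-G/(\gamma d))}\le1$. If there is a stopping step, then $B\ge\min(\tau/2,1/4)=\tau/2$. As $2\Delta/(\gamma d)=\tau/4$, Markov's inequality yields
\[
\pr{\text{there is a stopping step and }G<2\Delta}\le e^{-\tau/4}.
\]
If there is no stopping step, then $h(A)<d/2\le d-\Delta$. If $G\ge2\Delta$, then $h(A)\le d-\Delta$ or $h(A')\ge d+\Delta$. Therefore
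\begin{equation}
\label{e:two}
\pr{h(A)\le d-\Delta}+\pr{h(A')\ge d+\Delta}\ge1-e^{-\tau/4}\ge2\alpha .
\end{equation}

One of the two sets has law $P$, namely $A$ in case (a) and $A'$ in case (b). Let $P'$ be the law of the other. Given its own past, that set includes $i$ with a probability that differs from $q$ by the conditional mean of $\tau_i$. Apart from the stopping step, at most $\min(n,sd)$ steps have $\tau_i\ne0$, and each has $\tau_i=\gamma$. The chain rule and Jensen's inequality give
\[
\mathrm{KL}(P'\|P)\le\frac1{pq}\,\mathbb E\sum_i\tau_i^2\le\frac{1+\gamma^2\min(n,sd)}{pq}.
\]
One of the two terms in~\eqref{e:two} is at least $\alpha$. If it is the term with law $P$, the first alternative holds. Otherwise~\eqref{e:dp} gives the second, for a suitable $C_0$.
\end{proof}

The next two lemmas concern a protocol and a target as in Section~\ref{s:arbitrary}.

\begin{lemma}
\label{l:survive}
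Let the protocol be $s$-linear, $1\le s\le\infty$. Let $n\le W$, $0<\Delta\le\alpha D$ and $\pi=\pi(D,\Delta)$. Then
\begin{align}
\pr{d_{t+n}\ge\Delta}&\ge\alpha\Big(\pr{d_t\ge D}-\frac{\epsilon n}{\pi\Delta}\Big),\label{e:sa}\\
\pr{d_{t+n}\ge\Delta}&\ge\pi\Big(\pr{d_t\ge D}-\frac{\epsilon n}{\alpha\Delta}\Big).\label{e:sb}
\end{align}
\end{lemma}
\begin{proof}
Fix a history $\mathcal F_t$ with $d_t\ge D$, and note that $\pi(d_t,\Delta)\ge\pi$. By Lemmas~\ref{l:round} and~\ref{l:anti}(a), either $d_{t+n}\ge\Delta$ has conditional probability at least $\alpha$, or $w(t,t+n)$ has conditional mean at least $\pi\Delta$. By~\eqref{e:origin}, histories of the second kind have probability at most $\epsilon n/(\pi\Delta)$. This proves~\eqref{e:sa}. The same argument with Lemma~\ref{l:anti}(b) proves~\eqref{e:sb}.
\end{proof}

When the deficit is large, a fraction of it survives with probability close to one.

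\begin{lemma}
\label{l:thin}
Let $0<\gamma\le p$ and $0\le D'<\gamma D-1$. Then
\[
\pr{d_t\ge D,\ d_{t+W}<D'}\le\frac{\gamma(D+1)}{(\gamma D-1-D')^2}+\sqrt{\epsilon W e^{\gamma^2W/(pq)}} .
\]
\end{lemma}
\begin{proof}
Fix a history with $d=d_t\ge D$, and take $h$ from Lemma~\ref{l:round} with $n=W$. Let $A'$ contain each element independently with probability $x=q/(1-\gamma)\le1$. Delete each element of $A'$ independently with probability $\gamma$. The remaining set $A$ has law $P$.

Put $a_i=\partial_ih(A'\cap[i-1])\in[0,1]$. By supermodularity, $h(A)\le\sum_{i\in A}a_i$. Given $A'$, this sum has mean $(1-\gamma)h(A')$ and variance at most $\gamma h(A')$. If $h(A')\le d+1$, Chebyshev's inequality gives
\[
\pr{d-h(A)<D'\mid A'}\le\frac{\gamma(d+1)}{(\gamma d-1-D')^2}.
\]
The right side decreases in $d$, so it is at most the first term of the claim.

The likelihood ratio of the law of $A'$ with respect to $P$ has second moment $(1+(x-q)^2/(pq))^W$ under $P$, and $x-q=\gamma x\le\gamma$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:round},
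\[
\pr{h(A')>d+1}^2\le e^{\gamma^2W/(pq)}P(h>d+1)\le e^{\gamma^2W/(pq)}\,\E{w(t,t+W)\mid\mathcal F_t}.
\]
Take square roots and average over histories, using Jensen's inequality and~\eqref{e:origin}.
\end{proof}

\subsection{Mean Occupancy Analysis}

\begin{lemma}
\label{l:mean-up}
For each $\eta>0$ there is a constant $C_\eta$ such that, if $0<\epsilon\le W^{-1/2}$ and $W/L\ge C_\eta$, then
\[
Q^*(W,\epsilon)\le(2+\eta)\,qW\ln W/\Lambda+C_\eta W .
\]
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$. Use \srrec\ without restarts, with $n=\lceil\theta W\rceil$ and $s=\lceil qn+\sqrt{nL}\rceil$. Put $\gamma=(4/q)\sqrt{L/n}$. When $W/L$ is large enough, $s\le n-1$ and $\gamma\le1/2$.

Segment $1$ is the whole first packet of the frame. For $1\le j\le s$, segment $j+1$ consists of the $j$th symbol of each of the other $n-1$ packets. Every segment has dimension $s$, so $\kappa=s+1$. Let $S$ be the number of arrivals among these $n-1$ packets. Symbols are discarded only if $S>s$, which has probability at most $e^{-2L}=\epsilon^2$. We show below that $\E{Q_t}$ is bounded, so the gap is at most $\epsilon^2/q\le\epsilon$.

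Put $\rho=(1-S/s)^+$. Since $L\ge\frac12\ln W$,
\[
\E{\rho}\le\frac{s-\E{S}+\sqrt{\operatorname{Var}S}}{s}\le\frac{\sqrt{nL}+2+\sqrt n}{qn}\le\frac\gamma2 .
\]
For $y_i\ge1$, the recursion~\eqref{e:y} becomes
\[
y_{i+1}=\mathbf 1\{\text{the first packet is lost}\}+\lceil\rho(y_i-1)\rceil ,
\]
and different steps use independent frames. Thus $y_i$ never increases. If $y_i\in\{1,2\}$, an arrival of the first packet lowers it.

Let $v_i=(y_i-2)^+$. If $v_i\ge1$, then $v_{i+1}\le\rho(v_i+1)\le2\rho v_i$, and if $v_i=0$, then $v_{i+1}=0$. Hence $\E{v_i}\le\gamma^iW$. Put $r_0=\lceil\ln W/\ln(1/\gamma)\rceil$. After $r_0+i$ steps we have $y\le2$, except with probability $2^{-i}$. If the first packet then arrives at least once in each of two further groups of $i$ steps, $y$ reaches $0$. So
\[
\pr{\Gamma_f>r_0+3i}\le2^{-i}+2p^i .
\]
A union bound over $g\le1/\theta+2$ frames shows that the least $r$ satisfying the hypothesis of Lemma~\ref{l:rec} has mean at most $r_0+O(1)$. Therefore $\E{Q_t}\le g\kappa(r_0+O(1))$. As $W/L\to\infty$, we have $g\kappa\le(1+2\theta+o(1))qW$ and $\ln(1/\gamma)=\Lambda/2-O(1)$. Choosing $\theta$ small completes the proof.
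\end{proof}

\begin{lemma}
\label{l:mean-low}
If $\epsilon\le W^{-1/2}$, then $Q^*(W,\epsilon)=\Omega(W)$. If $0<\epsilon\le W^{-2}$, then
\[
Q^*(W,\epsilon)\ge\frac{qW\ln W}{\ln(1/\gamma)}-O(W),\qquad\text{where }\gamma=\min\Big(p,\sqrt{\frac{pqL}{4W}}\Big).
\]
\end{lemma}
\begin{proof}
For the first claim we may take $\epsilon=W^{-1/2}$. Let $\pi=\exp(-C_0(1+9/q^2))$ and $n=\lfloor\pi^2W/4\rfloor$. Set the target $D=qn/3$ at time $0$. With $s=\infty$ and $\Delta=\sqrt n$ we have $\pi(D,\Delta)=\pi$, and~\eqref{e:sa} gives $\pr{d_n>0}\ge\alpha/2$. By the inequalities of Hoeffding and Markov, $Z_1+\dots+Z_n-w(0,n)\ge2D$ with probability $1-o(1)$. By~\eqref{e:blocked}, $\E{Q_n}\ge(\alpha/2-o(1))D=\Omega(W)$, and~\eqref{e:origin} gives the claim.

For the second claim, put $\mu_i=\gamma^iW$ and $D_i=\mu_i-\mu_i^{2/3}$. Let $m$ be the largest integer with $(1-p^{1/3})\mu_m^{2/3}\ge2$. Then $D_m>0$, and
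\[
m=\frac{\ln W}{\ln(1/\gamma)}-O(1)=O(\ln W).
\]
For $i<m$ we have $\gamma(D_i+1)\le\mu_{i+1}$ and
\[
\gamma D_i-1-D_{i+1}=(1-\gamma^{1/3})\mu_{i+1}^{2/3}-1\ge\tfrac12(1-p^{1/3})\mu_{i+1}^{2/3}.
\]
Also $\epsilon We^{\gamma^2W/(pq)}\le\epsilon^{1/2}\epsilon^{-1/4}\le W^{-1/2}$. With $D=D_i$ and $D'=D_{i+1}$, the bound of Lemma~\ref{l:thin} is therefore $O(\mu_{i+1}^{-1/3})+W^{-1/4}$.

For $0\le j\le m$, let $E_j$ be the event $N_{mW}<R_{(m-j)W}+W$. The event $E_0$ always holds. For $j\ge1$, set the target $W$ at time $(m-j)W$ and apply the preceding bound to $j$ successive round trips. By~\eqref{e:blocked}, and since $\mu_i\ge p^{i-m}$,
\[
\pr{E_j\text{ fails}}\le O(p^{(m-j)/3})+mW^{-1/4}.
\]
Let $j^*$ be the largest $j$ for which $E_j$ holds. Summing over $j$ gives $\E{m-j^*}=O(1)$. Since $R_t$ grows by at most one per slot,
\[
Q_{mW}\ge R_{mW}-N_{mW}\ge R_{mW}-R_0-(m-j^*+1)W .
\]
Taking expectations and using~\eqref{e:origin}, we obtain $\bar Q+1\ge(q-\epsilon)mW-O(W)=qmW-O(W)$.
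\end{proof}

\begin{theorem}
\label{t:mean}
Fix $p\in(0,1)$ and consider the protocols of Definition~\ref{d:protocol}, with unrestricted packet length. As $W\to\infty$, uniformly in $0\le\epsilon\le W^{-1/2}$,
\[
Q^*(W,\epsilon)=\Theta\!\left(\frac{W\ln W}{\Lambda}\right),
\]
with $\Lambda$ as in~\eqref{e:L}. Moreover:
\begin{enumerate}
\item[(i)] if $\Lambda\to\infty$ and $\Lambda=o(\ln W)$, then $Q^*(W,\epsilon)\sim2qW\ln W/\Lambda$;
\item[(ii)] if $0\le\epsilon\le e^{-4pW/q}$, then $Q^*(W,\epsilon)=qW\log_{1/p}W+O(W)$.
\end{enumerate}
\end{theorem}
\begin{proof}
At $\epsilon=e^{-4pW/q}$, Lemma~\ref{l:mean-low} has $\gamma=p$. As $Q^*$ is nonincreasing in $\epsilon$, this and Lemma~\ref{l:arq} prove (ii), which includes $\epsilon=0$.

Let $\epsilon>0$. The upper bound on the order follows from Lemma~\ref{l:mean-up} when $W/L$ exceeds a constant, and from Lemma~\ref{l:arq} otherwise. For $\epsilon>W^{-2}$ we have $\Lambda=\Theta(\ln W)$, and the first part of Lemma~\ref{l:mean-low} gives the lower bound. For $\epsilon\le W^{-2}$, combine its two parts, using $\ln(1/\gamma)\le\Lambda/2+O(1)$ and $\Lambda\ge\ln2$. The hypothesis of (i) forces $\epsilon\le W^{-2}$ and $W/L\to\infty$, so Lemmas~\ref{l:mean-up} and~\ref{l:mean-low} also give (i).
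\end{proof}

\subsection{Buffer Size Analysis}
A limit on the buffer acts as a deadline. Suppose that a protocol has gap at most $\epsilon$ and buffer size $K\le qmW-3D_0$, and set the target $D_0$ at time $0$. By~\eqref{e:blocked}, $d_{mW}>0$ requires either $w(0,mW)>D_0$ or fewer than $qmW-D_0$ arrivals in $(0,mW]$. The inequalities of Markov and Hoeffding give
\begin{equation}
\label{e:deadline}
\pr{d_{mW}>0}\le\frac{\epsilon mW}{D_0}+\exp\Big(-\frac{2D_0^2}{mW}\Big).
\end{equation}
We use this bound in two regimes.

\bigskip
\noindent\textbf{Scaling Regime I: Prescribed Gap}

\begin{lemma}
\label{l:size-up}
Let $0<\epsilon\le W^{-1/2}$. Then $K^*(W,\epsilon)=O(WL)$. For each $\eta>0$ there is a constant $C_\eta$ such that, if $W/L\ge C_\eta$, then
\[
K^*(W,\epsilon)\le(2+\eta)\,qWL/\Lambda+C_\eta W .
\]
\end{lemma}
\begin{proof}
For the first claim, use Lemma~\ref{l:arq} with $r=\lceil4L/\ln(1/p)\rceil$. Since $W\le\epsilon^{-2}$, the gap is at most $(r+1)\epsilon^2/q\le\epsilon$.

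For the second, fix $\theta\in(0,1)$ and take
\[
n=\lceil\theta W\rceil,\quad \ell=2L,\quad \gamma=\frac8q\sqrt{\frac\ell n},\quad m=\Big\lceil\frac{L}{\ln(1/\gamma)}\Big\rceil,\quad s=\lceil\gamma^{-m}\rceil .
\]
For large $W/L$ we have $\gamma\le p/4$ and $m\le L+1$. In Lemma~\ref{l:layout}, $u_i=\gamma^isn\ge n$ for $i\le m$. The gap is at most $\epsilon/4+O(L^2\epsilon^2)\le\epsilon$, and the buffer size is at most $mq(W+2n)(1+\gamma)+1$. Now use $\ln(1/\gamma)=\Lambda/2-O(1)$ and choose $\theta$ small.
\end{proof}

\begin{lemma}
\label{l:size-low}
For each $\eta\in(0,1/4)$ there is a constant $C_\eta$ such that, for $0<\epsilon\le W^{-1/2}$,
\[
K^*(W,\epsilon)\ge\frac{(1-4\eta)\,qWL}{\Lambda/2+C_\eta}-C_\eta W .
\]
\end{lemma}
\begin{proof}
Consider a protocol with gap at most $\epsilon$ and buffer size $K$. Put
\[
m=\Big\lfloor\frac{K}{(1-3\eta)qW}\Big\rfloor+1,\qquad
\gamma=\min\Big(\alpha,\sqrt{\frac{\eta L}{C_0W}}\Big),\qquad
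D_i=\gamma^i\eta qmW .
\]
Then $K\le qmW-3D_0$. Set the target $D_0$ at time $0$. With $n=W$ and $s=\infty$, we have $\pi(D_i,D_{i+1})\ge e^{-C_0}\epsilon^\eta$. Applying~\eqref{e:sa} $m$ times, and using $\alpha+\alpha^2+\dots\le1$, gives
\[
\pr{d_{mW}>0}\ge\alpha^m-e^{C_0}\epsilon^{1-\eta}W/D_m .
\]
By~\eqref{e:deadline}, the left side is at most $\epsilon/(\eta q)+\exp(-2\eta^2q^2mW)$. For large $W$ the exponential is at most $\alpha^m/2$, whatever the value of $m$. Hence $(\alpha\gamma)^m=O(\epsilon^{1-\eta})$, that is,
\[
m\ln\frac1{\alpha\gamma}\ge(1-\eta)L-O(1).
\]
The claim follows from $\ln(1/(\alpha\gamma))\le\Lambda/2+O(1)$ and $K\ge(1-3\eta)qW(m-1)$.
\end{proof}

\begin{theorem}
\label{t:size}
Fix $p\in(0,1)$ and consider the protocols of Definition~\ref{d:protocol}, with unrestricted packet length. As $W\to\infty$, uniformly in $0<\epsilon\le W^{-1/2}$,
\[
K^*(W,\epsilon)=\Theta(WL/\Lambda).
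\]
If $L/\ln W\to\infty$ and $L/W\to0$, then $K^*(W,\epsilon)\sim2qWL/\Lambda$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:size-up} and~\ref{l:size-low} with $K^*\ge Q^*=\Omega(W)$ and $L/\Lambda\ge1/2$. Under the last hypothesis, both $\Lambda$ and $L/\Lambda$ tend to infinity.
\end{proof}

\bigskip
\noindent\textbf{Scaling Regime II: Buffer Proportional to the Window}

Fix $b>0$ and put $m=\lceil b\rceil$. For $1\le s\le\infty$, define
\begin{equation}
\label{e:x}
\beta=\sqrt{\frac{\ln W}{W}},\qquad x_0=1,\qquad x_{i+1}=\beta\max\big(x_i,\sqrt{x_i/s}\big).
\end{equation}
Clearly $x_i\ge\beta^i$. Since $sx_{i+1}\ge\beta\sqrt{sx_i}$, induction gives $sx_i\ge\beta^{2-2^{1-i}}$. With $\zeta=2^{-m-2}$, it follows that
\begin{equation}
\label{e:ratio}
x_{i+1}/x_i\le\beta^{2^{-i}}\le W^{-2\zeta}\qquad(0\le i<m).
\end{equation}

\begin{lemma}
\label{l:lin-up}
$\epsilon_s^*(W,bqW)=O(x_m)$.
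\end{lemma}
\begin{proof}
We may assume that $s$ is finite, because $x_m=\beta^m$ for every $s\ge\beta^{1-m}$. Apply Lemma~\ref{l:layout} with $\ell=m\ln W$ and $n=\lceil\theta W\rceil$, where $\theta=(b-m+1)/(2m)$. The ratios $u_i/u_0$ obey the recursion~\eqref{e:x} with $\beta$ replaced by $(8/q)\sqrt{\ell/n}=\Theta(\beta)$. So $u_i/u_0=\Theta(x_i)$ for $i\le m$, and~\eqref{e:ratio} verifies the hypothesis of that lemma. The gap is $O(x_m+W^{-m})=O(x_m)$. The buffer size is at most $(m-1+(2m-1)\theta+o(1))qW$, which is less than $bqW$.
\end{proof}

\begin{lemma}
\label{l:lin-low}
If $b$ is not an integer, then $\epsilon_s^*(W,bqW)=\Omega(x_m)$.
\end{lemma}
\begin{proof}
Put
\[
D_0=\frac{q(m-b)W}{3},\qquad D_{i+1}=D_i\sqrt{\frac{\zeta\ln W}{C_0\min(W,sD_i)}} .
\]
Comparison with~\eqref{e:x} gives $D_i=\Theta(Wx_i)$ for $i\le m$. By~\eqref{e:ratio}, $D_{i+1}/D_i=O(W^{-2\zeta})$ for $i<m$. With $n=W$, each $\pi(D_i,D_{i+1})$ equals $\pi=e^{-C_0}W^{-\zeta}$.

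Suppose that an $s$-linear protocol with buffer size $bqW=qmW-3D_0$ has gap at most $\epsilon=\alpha^mD_m/(2W)$. Set the target $D_0$ at time $0$. Apply~\eqref{e:sa} to the first $m-1$ round trips. Each error term is at most $D_m/(\pi D_{m-1})=o(1)$, so
\[
\pr{d_{(m-1)W}\ge D_{m-1}}\ge\alpha^{m-1}-o(1).
\]
Apply~\eqref{e:sb} to the last round trip. This gives
\[
\pr{d_{mW}>0}\ge\pi\big(\alpha^{m-1}/2-o(1)\big)=\Omega(W^{-\zeta}).
\]
By~\eqref{e:deadline}, however, this probability is at most $O(\epsilon)+e^{-\Omega(W)}=O(W^{-2\zeta})$, a contradiction.
\end{proof}

\begin{theorem}
\label{t:linear}
Fix $p\in(0,1)$ and a non-integer $b>0$, and let $m=\lceil b\rceil$. As $W\to\infty$, uniformly in $1\le s\le\infty$,
\[
\epsilon_s^*(W,bqW)=\Theta(x_m),
\]
with $x_m$ given by~\eqref{e:x}. In particular,
\[
\epsilon_\infty^*(W,bqW)=\Theta\Big(\Big(\frac{\ln W}{W}\Big)^{m/2}\Big),\qquad
\epsilon_1^*(W,bqW)=\Theta\Big(\Big(\frac{\ln W}{W}\Big)^{1-2^{-m}}\Big).
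\]
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:lin-up} and~\ref{l:lin-low}. The recursion is $x_{i+1}=\beta x_i$ for $s=\infty$, and $x_{i+1}=\beta\sqrt{x_i}$ for $s=1$.
\end{proof}

\section{Implications}
\label{s:ext}

\begin{table}
\caption{Optimal Buffer Scaling with Unrestricted Packet Length.}
\label{t:summary}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Gap $\epsilon$ & Mean occupancy $Q^*$ & Buffer size $K^*$\\
\hline\hline
$W^{-a}$, fixed $a\ge1/2$ & $\Theta(W)$ & $\Theta(W)$\\
\hline
$\exp(-W^a)$, fixed $0<a<1$ & $\Theta(W)$ & $\sim\frac{2q}{1-a}W^{1+a}/\ln W$\\
\hline
$\exp(-W/\ln W)$ & $\sim2qW\ln W/\ln\ln W$ & $\sim2qW^2/(\ln W\ln\ln W)$\\
\hline
$0$ & $qW\log_{1/p}W+O(W)$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\subsection{Protocol Overhead}
\srrec\ sends no coding coefficients, because both ends can compute the role of every cell from the loss pattern. Packets and acknowledgements need only identify their slots. Our metrics exclude these headers and the receiver's record of losses. A very small gap therefore means that almost no payload is wasted relative to \srarq.

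\subsection{Scaling Packet Length}
The lower bounds hold for every packet length, but the upper bounds of Theorems~\ref{t:mean} and~\ref{t:size} use long packets. Lemma~\ref{l:mean-up} uses $O(W\log W)$ bits per packet, whatever the gap. Lemma~\ref{l:size-up} uses $O(\sqrt W/\epsilon)$ symbols per packet.

For linear protocols in the setting of Theorem~\ref{t:linear}, long packets are necessary when $m\ge2$. Indeed, $x_m\ge\beta^{(m+1)/2}/\sqrt s$, so the unrestricted order $\beta^m$ requires $s=\Omega(\beta^{1-m})$. For example, let $2<b<3$. Linear coding on whole packets then has a least gap of order $(\ln W/W)^{7/8}$, while $s\ge W/\ln W$ symbols per packet reduce it to order $(\ln W/W)^{3/2}$.

\subsection{Implications for Protocol Design}
\label{s:design}
Table~\ref{t:summary} lists some cases of Theorems~\ref{t:mean} and~\ref{t:size}. With long packets, a buffer of size $O(W)$ supports any polynomially small gap. A mean occupancy of $O(W)$ supports far smaller gaps, so the two ways of dimensioning the receiver lead to different answers.

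In~\cite[Theorem~8 and Table~I]{gt}, \srfec\ with large blocks is assigned occupancy $\Theta(W)$ together with exactly full throughput. Theorem~\ref{t:mean}(ii) shows that these cannot both hold when feedback takes $W$ slots. The argument in~\cite{gt} counts the transmissions that a block needs, but not the round trips over which they are spread. A sender that never risks a redundant packet needs about $\log_{1/p}W$ round trips. The qualitative conclusion of~\cite{gt}, that coding removes the logarithm at asymptotically full throughput, is correct, and Theorem~\ref{t:mean} determines its cost.

\section{Related Work}
\label{s:related}

The closest work is~\cite{gt}. We are not aware of earlier matching bounds on the resequencing buffer over all codes as the feedback delay grows and the gap vanishes.

\noindent\textbf{Selective Repeat ARQ:} Rosberg and Shacham~\cite{ros} analyzed the resequencing delay and buffer occupancy of \srarq. De Turck and Wittevrongel~\cite{turck} gave exact and large-deviations results. Weldon~\cite{weldon} improved the throughput with a finite receiver buffer by sending several copies of a repeatedly lost packet. These works evaluate specific protocols.

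\noindent\textbf{Coding for In-Order Delivery:} Cloud, Leith and M\'edard~\cite{cloud} analyzed a coded form of selective repeat. Further low-delay schemes appear in~\cite{karzand,garrido,cohen}. Cai \emph{et al.}~\cite{cai} approach full throughput by sending, in each round, the number of coded packets still missing. Joshi, Kochman and Wornell~\cite{joshi} studied throughput against a delay exponent under block-wise feedback. They showed that, among their time-invariant schemes, full throughput forces a poor exponent. Theorem~\ref{t:mean}(ii) is similar in spirit, but concerns the mean occupancy and covers adaptive and nonlinear codes.

\noindent\textbf{Feedback Coding and Packet Splitting:} Two ingredients of \srrec\ are known. Repeatedly encoding the receiver's remaining uncertainty goes back to Ahlswede~\cite{ahlswede} and was developed by Ooi and Wornell~\cite{ooi}. Dividing each packet among erasure codes of different rates is the idea of priority encoding transmission~\cite{pet}. Our layouts combine the two so as to control the resequencing buffer.

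\noindent\textbf{Multistage Sampling:} Bartroff~\cite{bartroff} studied the tradeoff between the number of stages and the overshoot when a Brownian motion with drift is sampled until it crosses a boundary. His stage sizes shrink roughly by iterating $x\mapsto\sqrt{x\log x}$, and his converse follows the remaining distance from stage to stage. The same mechanism underlies the case $s=1$ of Theorem~\ref{t:linear}. Our lower bounds extend this stage-by-stage approach to general codes, using the standard tools of entropy submodularity, monotone coupling and change of measure.

\section{Conclusion}
\label{s:conc}

For independent losses, reliable feedback and unrestricted packet length, we determined the optimal order of the mean occupancy and of the size of the resequencing buffer for gaps up to $W^{-1/2}$. At full throughput, the mean occupancy of \srarq\ is optimal to within $O(W)$. A gap of $\exp(-W^a)$, for any fixed $0<a<1$, is enough to remove its logarithmic factor. For a buffer of $bqW$ packets with non-integer $b$, we found the order of the least gap, both for general protocols and for linear ones with any number of symbols per packet. We have not settled the transitions at integer $b$, the gaps above $W^{-1/2}$, or the performance of nonlinear codes on short packets.

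\end{document}
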